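# FAST RATES FOR SCALE-REGULARIZED *k*-DEGREE NEURAL NETWORKS OF ARBITRARY WIDTH AND DEPTH

Claude

*Autonomous unpublished manuscript*

**Abstract**

For networks whose activations are homogeneous of degree $k>1$, Chen, Kuang and Zhang bound the squared prediction error of scale-regularized least squares by a multiple of $n^{-1/2}\log n$. We show that, for coordinatewise activations and inputs in $\mathbb R^d$, the same estimator with a smaller tuning parameter attains the rate $\min\{n^{-1/2},\,d^{(k-1)/(k+1)}n^{-k/(k+1)}\}$. The bound has no logarithmic factor and does not involve the widths. The depth enters only through the size of the outputs of networks of unit norm. For the rectified power activation and $d\gtrsim\log n$, the rate is minimax optimal at every fixed depth, up to logarithms.

*Keywords:* $k$-degree neural networks; scale regularization; oracle inequality; Gaussian width; minimax rate

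2020 Mathematics Subject Classification: Primary 62G08; Secondary 62M45, 60G15

## 1. Introduction

Neural networks often have more weights than there are observations. Useful guarantees for them should therefore depend on the size of the weights rather than on their number. This paper concerns such guarantees for activations like the squared ReLU.

We work with the regression model
$$y_i=g_*(\mathbf x_i)+\epsilon_i,\qquad \mathbf x_i\in\mathbb R^d,\quad i=1,\dots,n,$$
where the inputs are fixed unless stated otherwise. The function $g_*$ is estimated by multiples of networks
$$g_\Omega(\mathbf x)=U^L\mathbf f^L(\cdots U^1\mathbf f^1(U^0\mathbf x)\cdots),\qquad \Omega=(U^L,\dots,U^0),\quad U^l\in\mathbb R^{p_{l+1}\times p_l},$$
with $L\ge1$, $p_0=d$, $p_{L+1}=1$, and $P$ weights in total. The network has *degree* $k$ if $\mathbf f^l(c\mathbf z)=c^k\mathbf f^l(\mathbf z)$ for all $c\ge0$ and all $l$.

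Scale regularization confines $\Omega$ to a unit ball and penalizes the multiplier. It was introduced for $k=1$ by Taheri *et al.* [12] and extended to $k>1$ by Chen *et al.* [1]. The main result of the latter paper, [1, Theorem 3.1], is an oracle inequality for the Frobenius ball. Its remainder is of order
$$\sqrt{L\log(2P)}\;\frac{\log(2n)}{\sqrt n},$$
multiplied by a factor that grows doubly exponentially in $L$.

Other norm-based bounds for deep networks also lead to the exponent $1/2$. Golowich *et al.* [2] and Sellke [11] bound the Rademacher complexity for $k=1$. For the monomial activation $z^k$, Pan and Zhang [10] adapt the method of [2], and Vardi *et al.* [15, Theorem 5] obtain a bound of order $n^{-1/2}$ free of width and depth. Nakhleh and Nowak [7] treat rectified powers under $\ell_1$ constraints. Faster rates are known for one hidden layer of rectified powers with an $\ell_1$ constraint on the outer weights. There the minimax rate is $n^{-(d+2k+1)/(2d+2k+1)}$ up to logarithms; see Yang and Zhou [19] and Li *et al.* [4]. That exponent tends to $1/2$ as $d$ grows.

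**Motivation and definition of piecewise Gaussian widths.** Throughout, $k>1$ and
$$\alpha:=\frac{k-1}2,\qquad q:=\frac2{k+1}=\frac1{1+\alpha}<1 .$$
A neuron with incoming weights of norm $r_j$ and outgoing weight $u_j$ contributes with coefficient $u_jr_j^k$. By Hölder's inequality,
$$\Big(\sum_j|u_jr_j^k|^q\Big)^{1/q}\le\Big(\sum_ju_j^2\Big)^{1/2}\Big(\sum_jr_j^2\Big)^{k/2}.\tag{1.1}$$
A Frobenius constraint thus imposes $\ell_q$-sparsity on every layer. Links of this kind between weight decay and sparsity are well known [8, 9, 13]. For $\ell_q$-hulls of a fixed finite dictionary, the rate is $n^{-(1-q/2)}$ up to a power of the logarithm of the dictionary size [18], and $1-q/2=k/(k+1)$. In a deep network, however, the dictionary of each layer is infinite and is learned by the preceding layers. Global complexities do not detect the sparsity, because they are unchanged by taking convex hulls. We use the following quantity instead.

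**Definition 1.1.** (*Piecewise Gaussian width.*) For a bounded nonempty $A\subset\mathbb R^n$, let $w(A):=\mathbb E\sup_{\mathbf a\in A}\langle\xi,\mathbf a\rangle$, where $\xi$ is standard Gaussian. For real $N\ge0$, let $w_N(A)$ be the infimum of $\max_jw(A_j)$ over all covers of $A$ by at most $e^N$ sets $A_j$.

The idea of balancing covering numbers against local widths is not new; see Mourtada [6] and the references there. What we need is that the decay $w_N\lesssim N^{-\alpha}$ is preserved both by Lipschitz maps and by $\ell_q$-hulls.

**Novelties and contributions.** For coordinatewise activations, which include all the examples in [1], we obtain the following.

(i) We prove an oracle inequality for every positive tuning parameter. It gives the rate
$$\psi_n:=\min\big\{n^{-1/2},\ d^{\frac{k-1}{k+1}}\,n^{-\frac k{k+1}}\big\}\tag{1.2}$$
for the squared prediction error and for the excess risk, at all widths and depths. For the squared ReLU the second term is $d^{1/3}n^{-2/3}$.

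(ii) We recover the inequality of [1, Theorem 3.1] under a weaker condition on the tuning parameter. This condition is optimal up to a factor depending only on $k$.

(iii) We prove a minimax lower bound that matches (1.2) up to logarithms, at every fixed depth, when $d\gtrsim\log n$.

Section 2 gives a general oracle inequality in terms of $w_N$. Section 3 contains the main results, and Section 4 discusses their limits. All proofs are in Appendix A. The letters $C,c$ denote positive constants that depend only on $k$ and may change from line to line.

## 2. Framework and statistical guarantee

### 2.1. Scale regularization for $k$-degree neural networks

Let $h$ be a regularizer with unit ball $\mathcal A_h=\{\Omega:h(\Omega)\le1\}$. As in [1, 12], for $\lambda>0$ we consider any
$$(\hat\kappa,\hat\Omega)\in\arg\min_{\kappa\ge0,\ \Omega\in\mathcal A_h}\Big\{\frac1n\sum_{i=1}^n(y_i-\kappa g_\Omega(\mathbf x_i))^2+\lambda\kappa\Big\},\qquad \hat g:=\hat\kappa g_{\hat\Omega}.\tag{2.1}$$
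Write $\|\Omega\|_F^2=\sum_l\|U^l\|_F^2$, and put
$$\varpi_l:=\frac{k^l}{1+k+\dots+k^L},\qquad\rho_0:=\prod_{l=0}^L\varpi_l^{\,k^l/2}\le\Big(\frac k{k+1}\Big)^{k^L/2}.$$
A joint Frobenius constraint is equivalent to separate constraints on the layers.

**Proposition 2.1.** *For networks of degree $k$,*
$$\{g_\Omega:\|\Omega\|_F\le1\}=\{\rho_0\,g_\Omega:\max_l\|U^l\|_F\le1\}.$$

### 2.2. Statistical prediction guarantee

Let $\|f\|_n^2=n^{-1}\sum_if(\mathbf x_i)^2$ and $\mathrm{err}(f)=\|f-g_*\|_n$.

**Assumption 2.1.** The $\epsilon_i$ are independent and centered, and $\mathbb E\exp(\epsilon_i^2/\tau^2)\le2$.

By Jensen's inequality, [1, Assumption 3.2] implies this with $\tau^2=K_1^2+\gamma_1^2$. Define
$$\mathcal G:=\big\{n^{-1/2}s\,(g_\Omega(\mathbf x_i))_{i\le n}:\ s\in[0,1],\ \Omega\in\mathcal A_h\big\},$$
and suppose that this set is bounded.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let Assumption 2.1 hold, let $N\ge0$ and $t\ge1$, and let $\lambda\ge C_0\tau\,w_N(\mathcal G-\mathcal G)/\sqrt n$. Then, with probability at least $1-e^{-t}$,*
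$$\mathrm{err}(\hat g)\le\inf_{\kappa\ge0,\ \Omega\in\mathcal A_h}\sqrt{\mathrm{err}^2(\kappa g_\Omega)+2\lambda\kappa}\;+\;C_0\tau\sqrt{\frac{N+t}n}.$$

In contrast with [1, Theorem 2.1], $\lambda$ need not dominate the effective noise of the whole class. It only has to dominate the width of each piece, at the price of $N$ degrees of freedom.

## 3. Example: $l_\beta$-regularization for $\beta\in[1,2]$

From now on $h(\Omega)=\|\Omega\|_F^\beta$, so that $\mathcal A_h=\{\|\Omega\|_F\le1\}$ for every $\beta$. Write $z_\pm=\max\{\pm z,0\}$, and let $|\cdot|$ be the Euclidean norm.

**Assumption 3.1.** Each $\mathbf f^l$ acts coordinatewise, by functions $z\mapsto c_+z_+^k+c_-z_-^k$ with $|c_+|,|c_-|\le M$, where $M>0$. The coefficients may differ from neuron to neuron.

Every scalar function of degree $k$ has this form. The activations $z_+^k$ and $|z|^k$ have $M=1$, and $k$ need not be an integer. Put
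$$\rho:=M^{(k^L-1)/(k-1)}\rho_0,\qquad X_n:=\Big(\frac1n\sum_{i=1}^n|\mathbf x_i|^{2k^L}\Big)^{1/2},$$
and let $S$ be any positive number with $S\ge\rho X_n$. Every $\Omega\in\mathcal A_h$ satisfies $\|g_\Omega\|_n\le\rho X_n$. For the activation $Mz_+^k$, equality is attained when the inputs lie on a ray.

**Theorem 3.1.** *There is a constant $a_k$, depending only on $k$, such that the following holds under Assumptions 2.1 and 3.1, for all $n,d,L$, all widths, and all $t\ge1$. Set $\lambda_0:=a_k\tau S/\sqrt n$.*

*(i) For every $\lambda>0$, with probability at least $1-e^{-t}$,*
$$\mathrm{err}(\hat g)\le\inf_{\kappa\ge0,\ \Omega\in\mathcal A_h}\sqrt{\mathrm{err}^2(\kappa g_\Omega)+2\lambda\kappa}\;+\;a_k\tau\sqrt{\frac{N_\lambda+t}n},$$
*where $N_\lambda:=d\big((\lambda_0/\lambda)^{2/(k-1)}-1\big)_+$.*

*(ii) If $\lambda\ge\lambda_0\sqrt t$, then with probability at least $1-e^{-t}$,*
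$$\mathrm{err}^2(\hat g)\le\inf_{\kappa\ge0,\ \Omega\in\mathcal A_h}\{\mathrm{err}^2(\kappa g_\Omega)+2\lambda\kappa\}.$$

**Remark 3.1.** Part (ii) with $t=\log n$ is the inequality of [1, Theorem 3.1]. In the condition on $\lambda$, the factor $\sqrt{L\log(2P)}\log(2n)$ is replaced by $a_k\sqrt{\log n}$. The function $M_k^LB(\mathbf x)$ of [1] is replaced by the smaller function $\rho|\mathbf x|^{k^L}$.

The new condition is sharp. Take the activation $z_+^k$, inputs on a ray, $S=\rho X_n$, $g_*=0$, and $N(0,\tau^2/4)$ noise. The inequality in (ii) then says that $\hat g$ vanishes on the data. Comparison with small $\kappa$ in (2.1) shows that this requires $\lambda\ge|\frac2n\sum_i\epsilon_ig_\Omega(\mathbf x_i)|$ for an $\Omega$ with $\|g_\Omega\|_n=S$. That event has probability at least $1-e^{-t}$ only if $\lambda\ge c\tau S\sqrt{t/n}$.

The faster rate comes from taking $\lambda$ below this threshold. For $\nu>0$ let
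$$\Psi(\nu):=\min\{\nu,\ d^{1-q}\nu^q\},\qquad\text{so that}\qquad\psi_n=\Psi(\sqrt n)/n .$$

**Corollary 3.1.** *Let Assumptions 2.1 and 3.1 hold, and let $g_*=\kappa_*g_{\Omega_*}$ on the data, with $\kappa_*\ge0$ and $\Omega_*\in\mathcal A_h$. Put $\nu_*=\kappa_*S\sqrt n/\tau$. For $\nu>0$, $t\ge1$ and $\lambda=\lambda_0\Psi(\nu)/\nu$, with probability at least $1-e^{-t}$,*
$$\mathrm{err}^2(\hat g)\le C\,\frac{\tau^2}n\Big(\Big(1+\frac{\nu_*}\nu\Big)\Psi(\nu)+t\Big).\tag{3.1}$$
*In particular, the choice $\lambda=a_k\tau S\psi_n$, which does not use $\kappa_*$, gives*
$$\mathrm{err}^2(\hat g)\le C\tau(\kappa_*S+\tau)\,\psi_n+C\tau^2t/n.$$

The same rate holds out of sample. Let $\mathrm{risk}(f)=\mathbb E(f(\mathbf x)-y)^2$ for a new observation $(\mathbf x,y)$ from the model.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold. Let the inputs be i.i.d. in the unit ball and independent of the noise, and let $g_*=\kappa_*g_{\Omega_*}$ with $\kappa_*\ge0$ and $\Omega_*\in\mathcal A_h$. If $\lambda=a_k\tau\rho\psi_n$, then with probability at least $1-C\exp(-n^{1/(k+1)})$,*
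$$\mathrm{risk}(\hat g)\le\mathrm{risk}(g_*)+C(\kappa_*\rho+\tau)^2\psi_n.$$

We next give the lower bound.

**Theorem 3.3.** *There is $c_k\in(0,1)$, depending only on $k$, such that the following holds. Let all activations be $z_+^k$, let the noise be i.i.d. $N(0,\tau^2)$, and let $n\ge2$, $d\ge2\log_2n+4$ and $p_1\ge nd$. Given $\kappa>0$, put*
$$\nu=\kappa\rho\sqrt n/\tau,\qquad\bar\nu=c_k\,\nu\,k^{-kL}(\log 2n)^{-(2k+4)},$$
*and suppose that $1\le\bar\nu\le n$. Then there are inputs in the unit ball for which every estimator $\tilde g$ satisfies*
$$\sup_{g_*\in\{\kappa g_\Omega:\ \Omega\in\mathcal A_h\}}\mathbb E\,\mathrm{err}^2(\tilde g)\ge c\,\frac{\tau^2}n\Psi(\bar\nu).$$

**Remark 3.2.** In this setting Assumption 2.1 holds with $2\tau$. Integrating (3.1) over $t$ shows that the suitably tuned estimator (2.1) has $\mathbb E\,\mathrm{err}^2(\hat g)\le C\tau^2\Psi(\nu)/n$. Since $\Psi(\bar\nu)\ge(\bar\nu/\nu)\Psi(\nu)$, it is minimax up to a factor $Ck^{kL}(\log2n)^{2k+4}$. Thus the powers of $n$, $d$, $\kappa$ and $\tau$ are all correct.

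**Remark 3.3.** Assumption 3.1 of [1] also allows activations that mix coordinates. For these, no comparable result can hold uniformly in the architecture. The following example uses an idea of Magen and Shamir [5].

Let $L=1$, let $g_*=0$, and let the noise consist of random signs. Choose unit vectors $\mathbf x_1,\dots,\mathbf x_n$ in dimension $d=O(\log n)$, and unit vectors $\mathbf v_s$, $s\in\{\pm1\}^n$, in dimension $O(n)$, so that distinct members of each family have inner product in $[-\frac12,\frac12]$. The points $\mathbf v_s\otimes\mathbf x_i$ are then $1$-separated. Hence $\mathbf v_s\otimes\mathbf x_i\mapsto s_i$ extends to a $2$-Lipschitz function $\varphi$ from the sphere to $[-1,1]$. The activation
$$\mathbf f(\mathbf z)=|\mathbf z|^k(\varphi(\mathbf z/|\mathbf z|),1,0,\dots,0)$$
has degree $k$, vanishes only at $0$, and satisfies the local Lipschitz condition of [1] with $M_k=2k+4$. The weights $U^0\mathbf x=\mathbf v_\epsilon\otimes\mathbf x/\sqrt{2d}$ and $U^1=\mathbf e_1^\top/\sqrt2$, with $\kappa=\sqrt2(2d)^{k/2}$, interpolate the noise. For $\lambda=O(n^{-1/2}\log^{3/2}n)$, as permitted in [1], the minimum in (2.1) therefore tends to $0$, and $\mathrm{err}(\hat g)\to1$.

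For a fixed architecture, Theorem 2.1 does cover such activations. Suppose that $\Omega\mapsto g_\Omega$ is $\Lambda$-Lipschitz from $\mathcal A_h$ to $\|\cdot\|_n$. Covering the parameter ball and applying the Sudakov–Fernique inequality gives $w_N(\mathcal G-\mathcal G)\le C\Lambda\sqrt P\,e^{-N/(2P)}$. With $N=P\log n$, one may take $\lambda$ of order $\tau\Lambda\sqrt P/n$, and the squared remainder is of order $\tau^2(P\log n+t)/n$.

## 4. Discussion

For $k>1$ the Frobenius ball is a sparse class, and scale regularization exploits this once $\lambda$ is taken below the effective noise. The gain occurs for $d<\sqrt n$. For larger $d$, Theorem 3.3 shows that the exponent $1/2$ is correct.

Several questions remain. Our lower bound needs $d\gtrsim\log n$, and we do not claim that $k/(k+1)$ is the best exponent for fixed $d$. Indeed, for $L=1$ and $d<(2k+1)/(k-1)$, the exponent in [4, 19] is larger. We have not determined the sharp logarithmic factors, nor how much of the factor $k^{kL}$ in Remark 3.2 is necessary. Our constants are not uniform as $k\downarrow1$. Finally, as in [1, 12], the guarantees concern global minimizers.

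## Appendix A. Proofs in Sections 2 and 3

We use freely that $w$ is monotone, translation invariant, additive under Minkowski sums, and unchanged by reflection and by taking convex hulls.

### A.1. Proof of Proposition 2.1

Multiplying $U^l$ by $c\ge0$ multiplies $g_\Omega$ by $c^{k^{L-l}}$. If $\|\Omega\|_F\le1$, the weighted arithmetic–geometric mean inequality gives
$$\prod_l\big(\|U^l\|_F^2/\varpi_{L-l}\big)^{\varpi_{L-l}}\le1,\qquad\text{that is,}\qquad\prod_l\|U^l\|_F^{k^{L-l}}\le\rho_0.$$
If some $U^l$ vanishes, then $g_\Omega=0$. Otherwise, normalize each matrix and absorb the ratio of the last product to $\rho_0$ into $U^L$. For the reverse inclusion, multiply each $U^l$ by $\varpi_{L-l}^{1/2}$. □

### A.2. Proof of Theorem 2.1

We use Talagrand's comparison inequality [16, Theorems 8.5.5 and 8.6.1] in the following form. Under Assumption 2.1, if $T\subset\mathbb R^n$ is bounded and contains $0$, then with probability at least $1-2e^{-u^2}$,
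$$\sup_{\mathbf a\in T}|\langle\epsilon,\mathbf a\rangle|\le C'\tau\Big(w(T)+u\sup_{\mathbf a\in T}|\mathbf a|\Big),$$
where $C'$ is absolute.

**Lemma A.1.** *There is an absolute constant $C_1$ such that, for bounded nonempty $A\subset\mathbb R^n$, $N\ge0$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$|\langle\epsilon,\mathbf a\rangle|\le C_1\tau\big(w_N(A)+\sqrt{N+t}\,|\mathbf a|\big)\qquad\text{for all }\mathbf a\in A.$$

*Proof.* Let $\omega>w_N(A)$ and $u^2=N+t+1$. Cover $A$ by at most $e^N$ compact sets of width at most $\omega$. Let $A'$ be one of them, and let $\mathbf a_0$ be a point of $A'$ of least norm. The set
$$T=\{0\}\cup\{\mathbf a/(\omega+u|\mathbf a|):\mathbf a\in A'\}$$
has radius at most $1/u$, and
$$T\subset[0,1]\frac{\mathbf a_0}{\omega+u|\mathbf a_0|}+\frac1\omega\operatorname{conv}(A'-\mathbf a_0).$$
Hence $w(T)\le2$. With probability at least $1-2e^{-u^2}$ we therefore have $|\langle\epsilon,\mathbf a\rangle|\le3C'\tau(\omega+u|\mathbf a|)$ on $A'$. Take a union bound over the cover, and let $\omega\downarrow w_N(A)$. □

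*Proof of Theorem 2.1.* Put $C_0=4C_1$ and $r=C_0\tau\sqrt{(N+t)/n}$. For any $(\kappa,\Omega)$, write $e=\mathrm{err}(\kappa g_\Omega)$, $\hat e=\mathrm{err}(\hat g)$ and $\mathbf a=n^{-1/2}((\hat g-\kappa g_\Omega)(\mathbf x_i))_i$. Then $\mathbf a\in(\kappa+\hat\kappa)(\mathcal G-\mathcal G)$ and $|\mathbf a|\le e+\hat e$. By (2.1),
$$\hat e^2+\lambda\hat\kappa\le e^2+\lambda\kappa+2n^{-1/2}\langle\epsilon,\mathbf a\rangle.\tag{A.1}$$
On the event of Lemma A.1 for $\mathcal G-\mathcal G$, the last term is at most $\frac\lambda2(\kappa+\hat\kappa)+r(e+\hat e)$. Consequently
$$(\hat e-r/2)^2+\tfrac12\lambda\hat\kappa\le(e+r/2)^2+\tfrac32\lambda\kappa,\tag{A.2}$$
which gives $\hat e\le r+\sqrt{e^2+2\lambda\kappa}$. □

### A.3. Proofs of Theorem 3.1 and Corollary 3.1

We may assume $X_n>0$. Write $\mathbf x_i=|\mathbf x_i|\bar{\mathbf x}_i$ with $|\bar{\mathbf x}_i|=1$. Put $\mu_i=|\mathbf x_i|^{2k^L}/(nX_n^2)$, so that $\sum_i\mu_i=1$.

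In Lemmas A.2–A.5 a function is identified with its vector $\mathbf a$ of values at $\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_n$, and scalar functions act entrywise. The norm $\|\mathbf a\|$ and all widths are computed after applying the map $\mathbf a\mapsto(\sqrt{\mu_i}a_i)_i$. Define
$$\Gamma(A):=\max\Big\{\sup_{\mathbf a\in A}\|\mathbf a\|,\ \sup_{N\ge0}(1+N/d)^\alpha w_N(A)\Big\}.$$
This functional is monotone and satisfies $\Gamma(cA)=|c|\Gamma(A)$. Let $\mathrm{co}_qA$ be the set of finite sums $\sum_jc_j\mathbf a_j$ with $\mathbf a_j\in A$ and $\sum_j|c_j|^q\le1$. It contains $[-1,1]A$.

**Lemma A.2.**

*(a) $\Gamma(A_1+\dots+A_m)^q\le\sum_j\Gamma(A_j)^q$.*

*(b) $\Gamma(\mathrm{co}_qA)\le C\,\Gamma(A)$.*

*(c) Let $F_0,\dots,F_3$ map a set $T$ into $\mathbb R^n$. Suppose that, for all $s,s'\in T$,*
$$\|F_0(s)\|\le\sum_{j=1}^3\|F_j(s)\|,\qquad\|F_0(s)-F_0(s')\|\le\sum_{j=1}^3\|F_j(s)-F_j(s')\|.$$
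*Then $\Gamma(F_0(T))\le C\sum_{j=1}^3\Gamma(F_j(T))$.*

*Proof.* (a) We may assume that the numbers $\gamma_j=\Gamma(A_j)$ are positive and that $\sum_j\gamma_j^q=1$. The radius of the sum is at most $\sum_j\gamma_j\le1$. Given $N$, put $N_j=\gamma_j^qN$, and note that $1+N_j/d\ge\gamma_j^q(1+N/d)$. Adding covers of the sets $A_j$ gives
$$w_N\Big(\sum_jA_j\Big)\le\sum_jw_{N_j}(A_j)\le(1+N/d)^{-\alpha}\sum_j\gamma_j^{1-\alpha q}=(1+N/d)^{-\alpha},$$
because $1-\alpha q=q$.

(b) Let $\Gamma(A)=1$ and $B=[-1,1]A$. Centering at a point of $A$ shows that $w(B)\le1+2w(A)\le3$. Split $[-1,1]$ into $m=\lfloor e^{N/2}\rfloor$ equal intervals, with midpoints $c_i$. The sets $c_iA+m^{-1}B$ cover $B$, so $w_N(B)\le w_{N/2}(A)+3/m$. Hence $\Gamma(B)\le C$.

Since $\mathrm{co}_qA\subset\operatorname{conv}B$, this set has radius at most $1$ and width at most $3$. It remains to treat $N\ge4$. Put $m=\lfloor N/4\rfloor$, and consider $\sum_jc_j\mathbf a_j\in\mathrm{co}_qA$ with $|c_1|\ge|c_2|\ge\cdots$. For $j>m$ we have $|c_j|\le m^{-1/q}$, so
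$$\sum_{j>m}|c_j|\le m^{-(1-q)/q}=m^{-\alpha}.$$
The nonnegative integers $n_j=\lceil m|c_j|^q\rceil$, $j\le m$, have sum at most $2m$. There are at most $\binom{3m}m\le e^{3m}$ such sequences. Our element belongs to
$$\sum_{j\le m}(n_j/m)^{1/q}B+m^{-\alpha}\operatorname{conv}B,$$
and by (a) the first sum has $\Gamma\le2^{1/q}\Gamma(B)$. Covering each such sum by at most $e^m$ sets yields
$$w_N(\mathrm{co}_qA)\le C(1+m/d)^{-\alpha}+3m^{-\alpha}\le C(1+N/d)^{-\alpha}.$$

(c) The bound on the radius is immediate. Cover each $F_j(T)$, $j\ge1$, by at most $e^{N/3}$ sets, and intersect their preimages. This covers $T$ by at most $e^N$ cells $T'$. On each cell, compare the Gaussian process of $F_0$ with $\sqrt3$ times the sum of independent Gaussian processes of $F_1,F_2,F_3$. The latter has larger increments, so the Sudakov–Fernique inequality [16, Theorem 7.2.11] gives $w(F_0(T'))\le\sqrt3\sum_jw(F_j(T'))$. Thus $w_N(F_0(T))\le\sqrt3\sum_jw_{N/3}(F_j(T))$. □

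For $K\ge1$, let $\Sigma_K$ be the set of functions $z\mapsto c_+z_+^K+c_-z_-^K$ with $|c_\pm|\le1$. Note that $\Sigma_K\circ\Sigma_{K'}\subset\Sigma_{KK'}$. Write $\Sigma_K(A)=\{\phi(\mathbf a):\phi\in\Sigma_K,\ \mathbf a\in A\}$. Since
$$\Sigma_K(A)\subset[-1,1]\{\mathbf a_+^K:\mathbf a\in A\}+[-1,1]\{\mathbf a_-^K:\mathbf a\in A\},$$
Lemma A.2 implies
$$\Gamma(\mathrm{co}_q\Sigma_k(A))\le CR^{k-1}\Gamma(A)\qquad\text{whenever }A\subset[-R,R]^n.\tag{A.3}$$
Together with (1.1), this would prove the theorem with an extra factor $C^L$. The next three lemmas remove that factor. The first treats one neuron of arbitrarily high degree, using tensor powers in the spirit of [15]. Let $\mathcal L=\{(\mathbf v\cdot\bar{\mathbf x}_i)_i:|\mathbf v|\le1\}$.

**Lemma A.3.** *We have $\Gamma(\Sigma_K(\mathcal L))\le C$ for all $K\ge1$. In particular, $\Gamma(\mathcal L)\le C$.*

*Proof.* By homogeneity and Lemma A.2(a),(b), it suffices to treat the vectors $((\mathbf v\cdot\bar{\mathbf x}_i)_+^K)_i$ with $|\mathbf v|=1$. Let $J=\lceil K/2\rceil$. For $0<z\le1$ we have $(1+z)/2\ge\max\{z,1/2\}$, and hence
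$$Kz^{K-1}\le8J\Big(\frac{1+z}2\Big)^{2J-1}.$$
So on $[-1,1]$, $z_+^K$ is an $8$-Lipschitz function of $((1+z)/2)^{2J}$, and both vanish at $z=-1$.

For unit $\mathbf v$, define the unit vector $\Phi(\mathbf v)=(2^{-1/2}(1,\mathbf v))^{\otimes J}$. Then
$$\langle\Phi(\mathbf v),\Phi(\mathbf v')\rangle=\Big(\frac{1+\mathbf v\cdot\mathbf v'}2\Big)^J=\Big(1-\frac{|\mathbf v-\mathbf v'|^2}4\Big)^J.\tag{A.4}$$
Put $\varphi_i=\Phi(\bar{\mathbf x}_i)$. By Lemma A.2(c), it suffices to bound $\Gamma(Q)$ for
$$Q=\{(\langle\Phi(\mathbf v),\varphi_i\rangle^2)_i:|\mathbf v|=1\}.$$
The Gaussian process of $Q$ is $\Phi(\mathbf v)^\top Y\Phi(\mathbf v)$, where $Y=\sum_i\xi_i\sqrt{\mu_i}\varphi_i\varphi_i^\top$. We have $\mathbb E\|Y\|_{\rm op}\le(\mathbb E\|Y\|_F^2)^{1/2}=1$, so $Q$ has radius and width at most $1$. For $\mathbf z,\mathbf z'$ in the unit ball,
$$|\mathbf z^\top Y\mathbf z-\mathbf z'^\top Y\mathbf z'|\le2\|Y\|_{\rm op}|\mathbf z-\mathbf z'|.\tag{A.5}$$

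Fix $\eta\in(0,1]$. The matrix $V=\sum_i\mu_i\varphi_i\varphi_i^\top$ has trace $1$. Let $\Pi$ be the projection onto its eigenspaces with eigenvalue above $\eta^4$, so that $\operatorname{rank}\Pi\le\eta^{-4}$. Put $\varphi_i'=(I-\Pi)\varphi_i$ and $Y'=(I-\Pi)Y(I-\Pi)$. The formula for Gaussian fourth moments gives
$$\mathbb E\operatorname{tr}Y'^4=\sum_{i,j}\mu_i\mu_j\big(2|\varphi_i'|^2|\varphi_j'|^2\langle\varphi_i',\varphi_j'\rangle^2+\langle\varphi_i',\varphi_j'\rangle^4\big)\le3\operatorname{tr}\big[((I-\Pi)V)^2\big]\le3\eta^4.$$
Thus $\mathbb E\|Y'\|_{\rm op}\le2\eta$. By (A.5), the part of $Q$ on which $|\Pi\Phi(\mathbf v)|\le\eta$ has width at most $4\eta$.

Let $E$ be the set of the remaining $\mathbf v$. Suppose that $\mathbf v_1,\dots,\mathbf v_m\in E$ satisfy $\langle\Phi(\mathbf v_i),\Phi(\mathbf v_j)\rangle\le\eta^6/2$ for $i\ne j$. These inner products are nonnegative, so the Gram matrix has norm at most $1+m\eta^6/2$. Therefore
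$$m\eta^2\le\sum_j|\Pi\Phi(\mathbf v_j)|^2\le\eta^{-4}(1+m\eta^6/2),$$
which gives $m\le2\eta^{-6}$. Take a maximal such family. By (A.4), every $\mathbf v\in E$ lies within distance $2\sqrt{\log(2\eta^{-6})/J}\le C/(\eta\sqrt J)$ of one of its members.

It follows that $E$ is covered by at most $2\eta^{-6}(C/\eta^2)^d$ subsets of diameter at most $\eta/\sqrt J$. By (A.4), their images under $\Phi$ have diameter at most $\eta$. By (A.5), the corresponding parts of $Q$ have width at most $2\eta$. In total, $Q$ is covered by at most $(C/\eta)^{8d}$ sets of width at most $4\eta$. Hence $w_N(Q)\le Ce^{-N/(8d)}$ for all $N\ge0$. □

Call a network *normalized* if its activations belong to $\Sigma_k$ and every weight matrix has Frobenius norm at most $1$. Its widths are arbitrary. Let $\mathbf o^l$ be the output of hidden layer $l$, with $\mathbf o^0(\mathbf x)=\mathbf x$. Write the $j$th row of $U^{l-1}$ as $r_{lj}\mathbf u_{lj}$ with $|\mathbf u_{lj}|=1$, and number the neurons so that $r_{l1}\ge r_{l2}\ge\dots\ge0$. Then
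$$o_j^l=r_{lj}^k\,\sigma_{lj}(z_{lj}),\qquad z_{lj}:=\mathbf u_{lj}\cdot\mathbf o^{l-1},\qquad\sigma_{lj}\in\Sigma_k.$$
The numbers $H_l:=\max_i|\mathbf o^l(\bar{\mathbf x}_i)|$ satisfy $H_0=1$ and
$$H_l\le r_{l1}^{k-1}H_{l-1}^k\le1.\tag{A.6}$$

As long as $H_l$ stays close to $1$, the network is close to a chain of single neurons. Once $H_l$ drops, it decays doubly exponentially. A related use of nearly rank-one layers appears in [2, 10].

For $\delta\in(0,1]$, $l\ge1$ and $K\ge k$, let $\mathcal Y(l,K)$ be the set of vectors $\phi(z_{lj})$ such that:

- $\phi\in\Sigma_K$;
- the network is normalized and has $H_l\ge e^{-\delta/K}$;
- $j=1$ if $K>k$, while $j$ is arbitrary if $K=k$.

**Lemma A.4.** *There is $\delta>0$, depending only on $k$, such that $\Gamma(\mathcal Y(l,K))\le C$ for all $l\ge1$ and $K\ge k$.*

*Proof.* The constants in this proof do not depend on $\delta$. Let $G_l$ be the supremum of $\Gamma(\mathcal Y(l',K))$ over $l'\le l$ and $K\ge k$. By Lemma A.3, $G_1\le C$. Let $l\ge2$, take $\phi(z_{lj})\in\mathcal Y(l,K)$, and put $\varepsilon=\delta/K$.

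*Step 1: one input of the neuron dominates.* By (A.6), $H_{l-1}\ge e^{-\delta/(kK)}$. For $m\in\{l-1,l\}$, (A.6) also gives $r_{m1}^{k-1}\ge e^{-\varepsilon}$, so
$$s_m:=\sum_{i\ge2}r_{mi}^2\le1-e^{-\varepsilon/\alpha}\le\varepsilon/\alpha.$$
The vector $(o_i^m)_{i\ge2}$ has norm at most $s_m^{k/2}\le s_m^{1/2}$ at every input. Write $\mathbf u_{lj}=(u_1,\mathbf u')$ and
$$z_{lj}=v+\zeta,\qquad v=u_1o_1^{l-1},\qquad\zeta=\mathbf u'\cdot(o_i^{l-1})_{i\ge2}.$$
By the definitions,
$$v\in\mathcal Y(l-1,k),\qquad\phi(v),\ v_+^K,\ v_-^K\in\mathcal Y(l-1,kK).\tag{A.7}$$
By (1.1), $\zeta\in|\mathbf u'|s_{l-1}^{k/2}\,\mathrm{co}_q\mathcal Y(l-1,k)$.

If $j>1$, then $K=k$ and $|\mathbf u'|s_{l-1}^{k/2}\le C\delta^{k/2}$. If $j=1$, consider an input at which $H_l$ is attained. There
$$e^{-2\varepsilon}-s_l\le|o_1^l|^2\le|z_{l1}|\le|u_1|+|\mathbf u'|s_{l-1}^{1/2}\le1-\tfrac14|\mathbf u'|^2+s_{l-1}.$$
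So $|\mathbf u'|^2\le C\varepsilon$, and $|\mathbf u'|s_{l-1}^{k/2}\le C\varepsilon^{(k+1)/2}$. In both cases,
$$\zeta\in b\,\mathrm{co}_q\mathcal Y(l-1,k),\qquad b:=C\delta^{1/2}K^{-1-\alpha}.\tag{A.8}$$
In particular, the entries of $\zeta$ lie in $[-b,b]$. We take $\delta$ small enough that $Kb\le1/4$ for all $K\ge k$.

*Step 2: a Lipschitz estimate.* For scalars $|v|\le1$ and $|\zeta|\le b$, let $D(v,\zeta)=(v+\zeta)_+^K-v_+^K$. Put $\gamma=\min\{1,k-1\}$. We have $|\partial_\zeta D|\le K(1+b)^{K-1}\le2K$. For the other derivative there are three cases.

- If $v\ge\frac12$, then $|\zeta/v|\le2b\le1/(2K)$. The mean value theorem gives $|\partial_vD|=Kv^{K-1}|(1+\zeta/v)^{K-1}-1|\le4Kb\cdot Kv^{K-1}$.
- If $v<\frac12$ and $K\le2$, then $|\partial_vD|\le Kb^{K-1}\le2b^\gamma$.
- If $v<\frac12$ and $K>2$, then $|\partial_vD|\le K^2(3/4)^{K-2}b\le Cb^\gamma$.

Integration gives $|D(v,\zeta)|\le2K|\zeta|$ and
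$$|D(v,\zeta)-D(\tilde v,\tilde\zeta)|\le2K|\zeta-\tilde\zeta|+4Kb\,|v_+^K-\tilde v_+^K|+Cb^\gamma|v-\tilde v|.\tag{A.9}$$
By symmetry, the same estimates hold with negative parts in place of positive parts.

*Step 3: the recursion.* Let $\mathcal D_\pm$ be the set of vectors $(v+\zeta)_\pm^K-v_\pm^K$, as $(v,\zeta)$ ranges over the pairs arising in Step 1. Lemma A.2(b),(c) and (A.7)–(A.9) give
$$\Gamma(\mathcal D_\pm)\le C(Kb+b^\gamma)G_{l-1}\le C(\delta^{1/2}K^{-\alpha})^\gamma G_{l-1}.$$
Moreover,
$$\mathcal Y(l,K)\subset\mathcal Y(l-1,kK)+[-1,1]\mathcal D_++[-1,1]\mathcal D_-.$$
By Lemma A.2(a),(b),
$$\Gamma(\mathcal Y(l,K))^q\le\Gamma(\mathcal Y(l-1,kK))^q+C(\delta^{1/2}K^{-\alpha})^{\gamma q}G_{l-1}^q.$$
The first term on the right has coefficient one. When we iterate down to the first layer, $K$ is multiplied by $k$ at each step, so the other terms form a geometric series. Hence
$$G_l^q\le G_1^q+C\delta^{\gamma q/2}G_{l-1}^q.$$
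Choose $\delta$ so that $C\delta^{\gamma q/2}\le\frac12$. Induction then gives $G_l^q\le2G_1^q$ for all $l$. □

**Lemma A.5.** *The set $\mathcal F$ of outputs of normalized networks with $L$ hidden layers satisfies $\Gamma(\mathcal F)\le C$.*

*Proof.* Fix $\delta$ as in Lemma A.4. Say that a network has *type* $l$ if $l$ is the largest index in $\{0,\dots,L\}$ with $H_l\ge e^{-\delta/k}$. For $0\le m\le L-l$, let $\mathcal Z(l,m)$ consist of $0$ and all vectors $\mathbf u\cdot\mathbf o^{l+m}$, where $|\mathbf u|\le1$ and the network has type $l$.

We have $\mathcal Z(0,0)\subset\mathcal L$, and (1.1) gives $\mathcal Z(l,0)\subset\mathrm{co}_q\mathcal Y(l,k)$ for $l\ge1$. So $\Gamma(\mathcal Z(l,0))\le C$ for all $l$. Again by (1.1),
$$\mathcal Z(l,m+1)\subset\mathrm{co}_q\Sigma_k(\mathcal Z(l,m)).$$
The entries of vectors in $\mathcal Z(l,m)$ are bounded by $1$. For $m\ge1$, (A.6) bounds them by $H_{l+1}^{k^{m-1}}\le\exp(-\delta k^{m-2})$. Thus (A.3) gives
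$$\Gamma(\mathcal Z(l,m))\le C^{m+1}\prod_{i=1}^{m-1}\exp\big(-(k-1)\delta k^{i-2}\big).$$
The right-hand side is at most a constant depending on $k$ times $2^{-m}$. Each $\mathcal Z(l,m)$ contains $0$, so $\mathcal F\subset\sum_{l=0}^L\mathcal Z(l,L-l)$. Lemma A.2(a) completes the proof. □

*Proof of Theorem 3.1.* We return to the unweighted norm on $\mathbb R^n$. Dividing all activations by $M$ divides the output by $M^{1+k+\dots+k^{L-1}}$. By Proposition 2.1, each $sg_\Omega$ with $s\in[0,1]$ and $\Omega\in\mathcal A_h$ therefore equals $\rho\bar g$ for a normalized network $\bar g$. Since $\bar g$ is homogeneous of degree $k^L$,
$$n^{-1/2}sg_\Omega(\mathbf x_i)=\rho X_n\sqrt{\mu_i}\,\bar g(\bar{\mathbf x}_i).$$
So $\mathcal G-\mathcal G$ has radius at most $2S$, and Lemmas A.5 and A.2(a) give
$$w_N(\mathcal G-\mathcal G)\le CS(1+N/d)^{-\alpha}\qquad\text{for all }N\ge0.\tag{A.10}$$
We have $(1+N_\lambda/d)^{-\alpha}=\min\{1,\lambda/\lambda_0\}$. If $a_k$ is large enough, Theorem 2.1 applies with $N=N_\lambda$ and gives (i).

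For (ii), apply Lemma A.1 to $\mathcal G-\mathcal G$ with $N=0$. The last term in (A.1) is then at most $C\tau S\sqrt{t/n}\,(\kappa+\hat\kappa)$. For large $a_k$ this is at most $\lambda(\kappa+\hat\kappa)$, and (ii) follows. □

*Proof of Corollary 3.1.* Since $(1-q)/\alpha=q$, we have $N_\lambda=d((\nu/d)^q-1)_+\le\Psi(\nu)$. Also $\lambda\kappa_*=a_k(\tau^2/n)(\nu_*/\nu)\Psi(\nu)$. Squaring Theorem 3.1(i) gives (3.1). The second claim is the case $\nu=\sqrt n$. □

### A.4. Proof of Theorem 3.2

Condition on the inputs, and take $S=\rho$ and $t=n\psi_n\ge n^{1/(k+1)}$. Apply (A.2) with $(\kappa,\Omega)=(\kappa_*,\Omega_*)$ and $N=N_\lambda\le n\psi_n$. Then $e=0$ and $r^2\le C\tau^2\psi_n$. With probability at least $1-e^{-t}$ we obtain
$$\|\hat g-g_*\|_n^2\le C\tau(\kappa_*\rho+\tau)\psi_n,\qquad\hat\kappa\rho\le3\kappa_*\rho+C\tau.\tag{A.11}$$

The class $\mathcal H=\{(g_\Omega-g_{\Omega'})/(2\rho):\Omega,\Omega'\in\mathcal A_h\}$ is star-shaped and bounded by $1$ on the unit ball. Let $\|\cdot\|_2$ be the $L^2$ norm for the law of the inputs, and put $\mathcal H_s=\{f\in\mathcal H:\|f\|_2\le s\}$. With independent random signs $\varepsilon_i$, define
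$$R(s)=\mathbb E\sup_{f\in\mathcal H_s}\Big|\frac1n\sum_i\varepsilon_if(\mathbf x_i)\Big|,\qquad\hat s=\sup_{f\in\mathcal H_s}\|f\|_n.$$
For $N=n\psi_n$ we have $n^{-1/2}(1+N/d)^{-\alpha}\le\psi_n$. Apply Lemma A.1 to the signs, conditionally on the inputs, use (A.10), and integrate over $t$. This gives
$$R(s)\le C(\psi_n+\sqrt{\psi_n}\,\mathbb E\hat s).$$
Symmetrization and contraction give $\mathbb E\hat s^2\le s^2+8R(s)$. Hence $R(s)\le C(\psi_n+s\sqrt{\psi_n})$, and $R(s)\le s^2$ when $s^2$ is a sufficiently large multiple of $\psi_n$.

By [17, Theorem 14.1], if a star-shaped class bounded by $1$ satisfies $R(s)\le s^2$, then all its members satisfy $\|f\|_2^2\le2\|f\|_n^2+s^2$ with probability at least $1-c_1e^{-c_2ns^2}$. Here $c_1,c_2$ are absolute. Since $\hat g-g_*\in2\rho(\hat\kappa+\kappa_*)\mathcal H$, with probability at least $1-Ce^{-n\psi_n}$,
$$\mathrm{risk}(\hat g)-\mathrm{risk}(g_*)=\|\hat g-g_*\|_2^2\le2\|\hat g-g_*\|_n^2+C\rho^2(\hat\kappa+\kappa_*)^2\psi_n.$$
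Combining this with (A.11) finishes the proof. □

### A.5. Proof of Theorem 3.3

We embed a hypercube of orthogonal sinusoidal ridge functions in the class. Such functions are also used for lower bounds by Klusowski and Barron [3].

Let $D=\lfloor\min\{d/2,\bar\nu\}\rfloor$. Let $m=2^p$, with $p\ge0$, be the largest power of two not exceeding $(\bar\nu/D)^q$, and put $\ell=p+2$. Then
$$c\Psi(\bar\nu)\le mD\le m^{1/q}D\le\bar\nu\le n,\qquad\ell+D\le d,\qquad\ell\le C\log2n.\tag{A.12}$$

*Step 1: a sine from few neurons.* Fix a smooth function $\phi$ that vanishes on $(-\infty,-1]$ and equals $\sin(\pi z)$ on $[0,\infty)$. Let $J=\lfloor k\rfloor+3$, so that $0<J-2-k\le1$. Taylor's formula and the beta integral give
$$\phi(z)=\int_{-1}^\infty\chi(b)(z-b)_+^k\,db,\qquad\chi(b)=c\int_{-1}^b\phi^{(J)}(s)(b-s)^{J-2-k}\,ds,$$
for a suitable $c$. Moreover $\int_{-1}^{p+1}|\chi|\le\Lambda:=C\ell^3$.

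Put $\eta=1/(2\sqrt D)$. On the $2p+2$ points of $\{0,\dots,p\}+\{0,\eta\}$, the function $\phi/\Lambda$ thus lies in the convex hull of the functions $\pm(\cdot-b)_+^k$, $b\in[-1,p+1]$. By Carathéodory's theorem, on these points
$$\phi(z)=\sum_{j=1}^{2p+3}\gamma_j(z-b_j)_+^k,\qquad|\gamma_j|\le\Lambda,\quad b_j\in[-1,p+1].$$

*Step 2: a hypercube of shallow networks.* For $\zeta\in\{0,1\}^p$ and $1\le r\le D$, let $\mathbf z_{\zeta r}=(1,\zeta,\mathbf e_r)/\sqrt\ell$, where $\mathbf e_r\in\mathbb R^D$. These $mD$ points lie in the unit ball.

Let $\theta=(\theta_{\omega r})\in\{0,1\}^{mD}$, indexed by $\omega\in\{0,1\}^p$ and $r\le D$. Put $m'=m(2p+3)<nd$. Define a matrix $V_\theta$ and a vector $\mathbf u$ whose row and entry with index $(\omega,j)$ are, respectively,
$$\frac{(-b_j,\ \omega,\ \eta\theta_{\omega1},\dots,\eta\theta_{\omega D})}{\ell\sqrt{m'}}\qquad\text{and}\qquad\frac{\gamma_j}{\Lambda\sqrt{m'}}.$$
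Then $\|V_\theta\|_F\le1$ and $|\mathbf u|\le1$. The network $F_\theta(\mathbf z)=\mathbf u\cdot(V_\theta\mathbf z)_+^k$ satisfies
$$F_\theta(\mathbf z_{\zeta r})=\frac{\sum_\omega\phi(\omega\cdot\zeta+\eta\theta_{\omega r})}{\Lambda\,m'^{1/q}\,\ell^{3k/2}}=A\sum_\omega\theta_{\omega r}(-1)^{\omega\cdot\zeta},$$
where
$$A=\frac{\sin(\pi\eta)}{\Lambda\,m'^{1/q}\,\ell^{3k/2}}\ge\frac c{m^{1/q}\sqrt D\,\ell^{2k+4}}.$$
By orthogonality of the characters, the mean of $(F_\theta-F_{\theta'})^2$ over the $mD$ points is $A^2d_H(\theta,\theta')/D$, where $d_H$ is the Hamming distance.

*Step 3: depth $L$.* Let $K=k^L$, $s=1/(2K)$ and $\varepsilon\in(0,\frac12]$. Padding with zeros where necessary, take:

- the inputs $\mathbf x_{\zeta r}=(\sqrt{1-s},\sqrt s\,\mathbf z_{\zeta r})$;
- the block diagonal matrix $U^0=\operatorname{diag}(\sqrt{1-s},\sqrt s\,V_\theta)$;
- the matrix $U^1$ with first row $(\sqrt{1-s},\varepsilon\sqrt s\,\mathbf u)$;
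- for $l\ge2$, the matrix $U^l$ with a single entry $1$ in its upper left corner.

This network is normalized, and its value at $\mathbf x_{\zeta r}$ is
$$\big((1-s)^{k+1/2}+\varepsilon s^{k+1/2}F_\theta(\mathbf z_{\zeta r})\big)^{K/k}.$$
Since $|F_\theta|\le1$ and $s\le\frac12$, the base lies in $[(1-s)^{3k},1]$. Since $(1-s)^K\ge\frac12$, the derivative of $z^{K/k}$ on this interval lies between $K/(8k)$ and $K/k$. Let $g_\theta$ be $\kappa\rho$ times this network. By Proposition 2.1, $g_\theta\in\{\kappa g_\Omega:\Omega\in\mathcal A_h\}$.

Use each $\mathbf x_{\zeta r}$ exactly $\lfloor n/(mD)\rfloor$ times, and put the remaining inputs, at most $n/2$ in number, at the origin. With $\Delta=\kappa\rho\,\varepsilon s^{k+1/2}(K/k)A/\sqrt D$, we obtain
$$\frac{\Delta^2}{128}\,d_H(\theta,\theta')\le\|g_\theta-g_{\theta'}\|_n^2\le\Delta^2d_H(\theta,\theta').\tag{A.13}$$
For $\varepsilon=\frac12$, and provided that $c_k$ is small enough, (A.12) gives
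$$\frac{\sqrt n\,\Delta}\tau\ge\frac{c\,\nu K^{-k}}{\ell^{2k+4}m^{1/q}D}\ge\frac{\bar\nu}{m^{1/q}D}\ge1.$$
We may therefore choose $\varepsilon$ so that $\Delta=\tau/\sqrt n$.

*Step 4: testing.* If $d_H(\theta,\theta')=1$, the two laws of the data have Kullback–Leibler divergence at most $\frac12$, by (A.13). Their total variation distance is then at most $\frac12$. Under this condition, Assouad's lemma [14, Theorem 2.12] states that every estimator $\tilde\theta$ has $\max_\theta\mathbb E_\theta d_H(\tilde\theta,\theta)\ge mD/4$.

Given $\tilde g$, let $\tilde\theta$ minimize $\|g_{\tilde\theta}-\tilde g\|_n$. Then $\|g_{\tilde\theta}-g_\theta\|_n\le2\|\tilde g-g_\theta\|_n$. By (A.13) and (A.12),
$$\max_\theta\mathbb E_\theta\|\tilde g-g_\theta\|_n^2\ge\frac{\tau^2mD}{2048\,n}\ge c\,\frac{\tau^2}n\Psi(\bar\nu).\qquad\square$$
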